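# Chance-constrained optimization via constraint removal in groups: limits to optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the sampling-and-discarding approach to chance-constrained optimization, $N$ constraints are sampled and $k$ of them are removed. Campi and Garatti proved that, for suitable $N$ and $k$, optimal removal wastes an arbitrarily small part of the allowed violation probability $\epsilon$. As a cheaper option they proposed removing constraints recursively in optimal groups of $p$, for which they proved feasibility only. We study how far their optimality theorem can be extended to this algorithm.

We consider separable linear programs whose uncertain data have non-increasing densities, so that the chance-constrained problem itself is convex. We prove two lower bounds for $\epsilon\le1/10$. With $d$ variables and $\epsilon N\ge Cdp$, where $C$ is an absolute constant, the algorithm may put to use no more than a fraction $C(1+p^{-1}\ln N)\,d^{-1/(p+1)}$ of $\epsilon$. With two variables and $p\ge2$, it may waste a fraction of order $1/\sqrt p$, whatever $N$ and $k$ are.

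Both bounds are sharp within this class. The first is sharp up to logarithmic factors in $N$ once $\epsilon N\ge Cdp(p^2+\ln N)$, and the second is attained up to a constant by a suitable choice of $N$ and $k$. For fixed $\epsilon$ and polynomial sample sizes in this range, the critical group size is of order $\ln d$.

**Keywords:** Chance-constrained optimization, Scenario approach, Constraint removal, Lower bounds.

## 1 Introduction

Let $\mathcal X\subseteq\mathbb R^d$ and $\mathcal X_\delta$, $\delta\in\Delta$, be closed convex sets, and let $\delta$ have law $\mathbb P$. The violation probability of $x$ is $V(x)=\mathbb P\{\delta: x\notin\mathcal X_\delta\}$, and the associated chance-constrained program is

$$
\mathrm{CCP}_\epsilon:\qquad \min_{x\in\mathcal X}\ c^Tx\quad\text{subject to: } V(x)\le\epsilon .
$$

We denote its optimal value by $J^*_\epsilon$.

Campi and Garatti [5] approximate this program by sampling $N$ independent constraints, removing $k$ of them, and optimizing subject to the others. Their feasibility theorem covers every removal rule whose solution violates the removed constraints. Their optimality theorem covers only the best removal among all $\binom Nk$ possibilities. Under their existence, uniqueness and violation assumptions, for every $\nu\in(0,\epsilon)$ and $\beta\in(0,1)$ there are $N$ and $k$, depending only on $\epsilon,\nu,\beta,d$, for which the resulting solution satisfies

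$$
V(x)\le\epsilon\qquad\text{and}\qquad c^Tx\le J^*_{\epsilon-\nu}\tag{1}
$$

with probability at least $1-\beta$ [5, Theorem 2 and Section 5.1].

Optimal removal is expensive. Section 2 of [5] therefore suggests removing the best group of $p\ll k$ constraints, then the best group of $p$ among the remaining ones, and so on. We call this algorithm $\mathcal A_p$. It is greedy removal when $p=1$ and optimal removal when $p=k$.

### 1.1 Objectives of this paper

We ask which margins $\nu$ in (1) can be guaranteed by $\mathcal A_p$.

A local method may of course fail when $\mathrm{CCP}_\epsilon$ has poor local minima. We exclude this cause by working with problems for which $\mathrm{CCP}_\epsilon$ is convex and separable. Applied to the true distribution, the greedy principle solves such problems exactly, so any loss is due to sampling.

Say that $x$ *uses a fraction $\theta$ of the risk budget* if (1) holds with $\epsilon-\nu=\theta\epsilon$. Theorems 1 and 3 give the following result for this class, when $\epsilon\le1/10$ and $\epsilon N\ge Cdp(p^2+\ln N)$:

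> the largest fraction of the risk budget that $\mathcal A_p$ is guaranteed to use is $d^{-1/(p+1)}$, up to a factor $O(\ln N)$ in either direction.

The fraction is thus about $d^{-1/2}$ for greedy removal and about $d^{-1/3}$ for removal in pairs. For polynomial sample sizes in this range, it passes from zero to one when $p$ is of order $\ln d$.

Theorem 2 deals with unlimited data. Already with two variables, for every $p\ge2$ the margin $\nu$ must be at least of order $\epsilon/\sqrt p$. In our two-variable class, this margin is achieved by drawing about $p/\epsilon$ scenarios and removing a single group. Further samples and further groups cannot improve its order.

### 1.2 Related literature

The closest earlier results are the optimality guarantees of [5] and of Luedtke and Ahmed [8], both of which require a global solution of the sampled problem. Algorithms that find such a solution when few constraints are violated are given in [9].

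Feasibility after removal was also established in [3], and has since been studied for cascades [11], randomized selection [6], compression schemes [2], and ordered decision rules [4]. Removal heuristics are compared numerically in [10]. We know of no earlier upper or lower bound on the margin in (1) as a function of the group size.

Three classical ideas lie behind our analysis. Greedy allocation is exact for separable convex problems, which is the principle of marginal analysis [7]. A cluster of observations can hide the benefit of deleting any one of them, an effect known as masking [1]. For $p=1$, the process studied below is invasion percolation [12] on $d$ half-lines. Our contribution is to quantify, for every $p$, the masking produced by accidental clusters in an uncontaminated sample. The proofs use only textbook probability.

### 1.3 Structure of the paper

Section 2 defines the problem class and states the lower bounds. Section 3 discusses their meaning and scope, and Section 4 proves them. Section 5 gives the matching optimality results.

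## 2 Removal in groups: lower bounds

**Definition 1** *A problem belongs to the class $\mathcal S_d$ if $\mathcal X=[0,\infty)^d$, all $c_j$ are positive, and*

$$
\delta=(j,u)\in\{1,\dots,d\}\times(0,\infty),\qquad \mathcal X_{(j,u)}=\{x:\ x_j\ge u\},
$$

*where $\delta$ has density $f_j(u)$ and each $f_j$ is non-increasing and not identically zero.* □

One may think of $x_j$ as the stock of product $j$, and of $\delta$ as a request for $u$ units of that product. The function $V(x)=\sum_j\int_{x_j}^\infty f_j$ is convex. A program with finitely many constraints has a unique solution: $x_j$ is the largest value $u$ of type $j$, or $0$ if there is none.

**Definition 2** *Let $k<N$ be a positive multiple of $p$. Algorithm $\mathcal A_p$ performs $k/p$ rounds. Each round removes the $p$ remaining constraints whose removal gives the smallest optimal cost. The final solution is denoted by $x_{p,k}$.* □

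In $\mathcal S_d$, an optimal group almost surely consists of the largest remaining values of one or more types. Otherwise, exchanging a removed value for the largest retained value of its type would lower the cost. Hence $x_{p,k}$ violates all the removed constraints, and both assumptions of [5] hold.

We write

$$
\mathcal E_k(\epsilon,\epsilon')=\{V(x_{p,k})\le\epsilon\ \text{ and }\ c^Tx_{p,k}\le J^*_{\epsilon'}\}
$$

for the event that the algorithm achieves (1) with $\epsilon-\nu=\epsilon'$.

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $p\ge1$, $d\ge2$, $0<\epsilon\le1/10$, $\epsilon N\ge Cdp$, and*

$$
C\Big(1+\frac{\ln N}{p}\Big)d^{-1/(p+1)}\le\theta\le1. \tag{2}
$$

*Then there is a problem in $\mathcal S_d$ for which*

$$
\mathbb P^N\Big\{\bigcup_k\mathcal E_k(\epsilon,\theta\epsilon)\Big\}\le\frac1N .
$$

□

The union over $k$ means that it does not help to choose the number of removals after seeing the data. The second bound has no restriction on the sample size.

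**Theorem 2** *For every $\beta\in(0,1)$ there is $\kappa\in(0,1)$ with the following property. For every $p\ge2$ there is a problem in $\mathcal S_2$, depending only on $p$, such that*

$$
\mathbb P^N\Big\{\mathcal E_k\Big(\epsilon,\ \epsilon-\frac{\kappa\epsilon}{\sqrt p}\Big)\Big\}\le\beta
$$

*for all $0<\epsilon\le1/10$, all $N$ and all $k$.* □

## 3 Remarks on Theorems 1 and 2

### 3.1 Where the exponent comes from

The following explanation is heuristic and is not used in the proofs.

Suppose that a unit of risk saves one unit of cost on the first coordinate, and only $\rho\ll1$ on each of the others. About once in $\rho^{-p}$ removals, the first coordinate meets $p$ consecutive spacings that are all shorter than usual by a factor $\rho$. The algorithm cannot see beyond this cluster, and turns to the other $d-1$ coordinates.

The first coordinate thus receives a share of about $1/(d\rho^p)$ of the budget, and the total saving per unit of risk is about $\rho+1/(d\rho^p)$. The two terms balance at $\rho=d^{-1/(p+1)}$.

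### 3.2 The quality of the bound in Theorem 2

A single group attains the order $\epsilon/\sqrt p$ on all of $\mathcal S_2$. Let $\epsilon\le1/10$ and $B=2/\sqrt\beta$. Take $k=p$, and let $N$ be the least integer with $\epsilon N-2B\sqrt{\epsilon N}>p$. By minimality, the left-hand side is at most $p+1$.

Let $M_j(y)$ count the sampled constraints of type $j$ that are violated when $\int_{x_j}^\infty f_j=y$. The process $(M_j(y)-Ny)/(1-y)$ is a martingale, with variance at most $2\epsilon N$ for $y\le\epsilon$. By Kolmogorov's inequality, with probability at least $1-\beta$ we have $|M_j(y)-Ny|\le B\sqrt{\epsilon N}$ for both $j$ and all admissible $y\le\epsilon$.

On this event, every $x$ with $V(x)=\epsilon$ violates more than $p$ sampled constraints. By monotonicity, so does every $x$ with $V(x)>\epsilon$. Moreover, if $\nu=(4B+1)\epsilon/\sqrt p<\epsilon$, the solution of $\mathrm{CCP}_{\epsilon-\nu}$ violates at most $(\epsilon-\nu)N+2B\sqrt{\epsilon N}\le p$ sampled constraints. Therefore $\mathcal E_p(\epsilon,\epsilon-\nu)$ holds.

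### 3.3 Scope of the lower bounds

The examples are linear programs with one random inequality per scenario and uniform data. The lower bounds therefore apply to every class that contains them, including the general convex class of [5]. They concern the removal algorithm and do not assert computational hardness: in $\mathcal S_d$, optimal removal can be computed by dynamic programming.

The proof of Theorem 1 also applies when the groups have varying sizes not exceeding $p$, each group being optimal for its size. The sizes may depend on the entire sample.

## 4 Proofs

### 4.1 Preliminary results

Throughout, we set

$$
L=\ln N,\qquad \Lambda=1+L/p,\qquad T=k/p .
$$

**Risk coordinates.** Let $\pi_j=\int_0^\infty f_j$. For $0<y<\pi_j$, define $u_j(y)$ by $\int_{u_j(y)}^\infty f_j=y$, and put $r_j(y)=c_j/f_j(u_j(y))$. For $y\ge\pi_j$, put $u_j(y)=r_j(y)=0$. The *rate* $r_j$ is non-increasing, and

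$$
c_ju_j(y)=\int_y^\infty r_j .\tag{3}
$$

This formula also defines $u_j(0)$, which may be infinite.

**Poisson representation.** Under a probability $\mathbb Q$, with expectation $\mathrm E$, let $e_{j,n}$, $n\ge0$, be independent exponential variables of mean one. Put

$$
Y_{j,n}=(e_{j,0}+\dots+e_{j,n})/N .
$$

The scenarios $(j,u_j(Y_{j,n}))$ with $Y_{j,n}<\pi_j$ form a Poisson process of intensity $N\mathbb P$. We identify $\mathbb P^N$ with $\mathbb Q$ conditioned on there being exactly $N$ such scenarios.

**Lemma 1** *For every event $A$, $\mathbb P^N\{A\}\le3\sqrt N\,\mathbb Q\{A\}$. If $A$ depends only on the scenarios falling in a fixed set of probability at most $3/4$, then $\mathbb P^N\{A\}\le6\,\mathbb Q\{A\}$.*

*Proof.* By Stirling's formula, the conditioning event has probability at least $1/(3\sqrt N)$. This proves the first claim. In the second case, the number of scenarios outside the set is independent of those inside, and is Poisson with mean $\mu\ge N/4$. Each of its values has probability at most $\mu^{-1/2}\le2/\sqrt N$. □

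**Steps and windows.** Coordinate $j$ is at *position* $n$ when $n$ constraints of type $j$ have been removed. Then $x_j=u_j(Y_{j,n})$. The *step* from $n$ to $n+1$ starts at $Y_{j,n}$, and its *gain* is the cost reduction $\int_{Y_{j,n}}^{Y_{j,n+1}}r_j$. The *window* at position $n$ consists of the next $p$ steps. Steps starting beyond $\pi_j$ have zero gain and are never made, but may be used in comparisons.

A round makes $p$ steps of largest total gain. This has two consequences.

- **(R1)** A round gains at least as much as the window of any coordinate at the start of that round.
- **(R2)** Suppose that a round ends with coordinate $j$ at position $n$. Take $a$ of its steps on other coordinates, forming on each coordinate a final portion of the steps made in that round. Together they gain at least $\int_{Y_{j,n}}^{Y_{j,n+a}}r_j$.

Indeed, if (R2) failed, those steps could be profitably replaced by $a$ further steps on coordinate $j$.

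For $1\le a\le p$, let $S_{j,n}(a)=e_{j,n+1}+\dots+e_{j,n+a}$. The vector $S_{j,n}$ has density $e^{-s_p}$ on $\{0<s_1<\dots<s_p\}$. For a positive increasing vector $w$, define

$$
q(w)=\mathbb Q\{S_{j,n}(a)<w(a),\ a=1,\dots,p\}.
$$

Sorting the coordinates maps the box $\prod_a(0,w(a))$ into the region $\{s_1\le\dots\le s_p,\ s_a<w(a)\}$, and is at most $p!$-to-one. Hence

$$
q(w)\ge\frac{e^{-w(p)}}{p!}\prod_{a=1}^pw(a).\tag{4}
$$

Let $M=12(p+L)$. Call $S=S_{j,n}$ *regular* if

$$
N^{-6}\le S(p)\le M\qquad\text{and}\qquad\sum_{a<p}\ln\frac{S(p)}{S(a)}\le M .
$$

Put $Z_{j,n}=p!\,e^{S(p)}/\prod_aS(a)$ if $S$ is regular, and $Z_{j,n}=0$ otherwise. Using $\ln s_p$ and $\ln(s_p/s_a)$, $a<p$, as integration variables gives

$$
\mathrm E[Z_{j,n}]=p!\,\ln(MN^6)\frac{M^{p-1}}{((p-1)!)^2}\le\frac{p^2M^p}{p!}\le(70\Lambda)^p .
$$

Under $\mathbb Q$, the variables $Z_{j,n}$ and $Y_{j,n}$ are independent. Therefore, for every $y\ge0$,

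$$
\mathrm E\Big[\sum_{n:\,Y_{j,n}\le y}Z_{j,n}\Big]\le Ny\,(70\Lambda)^p.\tag{5}
$$

**Lemma 2** *Let $N\ge\max\{d,p,24\}$, and fix a set $\mathcal R$ of at most $N$ positive numbers. The following properties hold on an event $\Omega$ with $\mathbb P^N\{\Omega\}\ge1-1/(2N)$.*

*(a) For every $j$, any sum of $\ell$ consecutive variables among $e_{j,0},\dots,e_{j,2N}$ differs from $\ell$ by at most $7(\sqrt{\ell L}+L)\le\ell/2+32L$.*

*(b) Every $S_{j,n}$ with $n\le N$ is regular.*

*(c) For all $i\ne j$, $m,n\le N$ and $R\in\mathcal R$, there is an integer $m'$ with*

$$
m\le m'\le m+\frac{8pL}{q(RS_{j,n})},\qquad S_{i,m'}(a)<RS_{j,n}(a)\quad(a=1,\dots,p).
$$

*Proof.* We bound the failure probabilities under $\mathbb Q$.

For (a), Bernstein's inequality shows that a sum of $\ell$ exponentials deviates from $\ell$ by more than $\sqrt{2\ell t}+t$ with probability at most $2e^{-t}$. Taking $t=7L$ and a union bound gives $18N^{-4}$.

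For (b), the ratios $S(a)/S(p)$, $a<p$, are uniform order statistics. The sum of logarithms in the definition of regularity is thus distributed as a sum of $p-1$ exponentials. A sum of at most $p$ exponentials exceeds $M$ with probability at most $2^pe^{-M/2}\le N^{-6}$. Also $\mathbb Q\{S(p)<N^{-6}\}\le N^{-6}$. A union bound gives $6N^{-4}$.

For (c), condition on coordinate $j$. The trials $m'=m,m+p,m+2p,\dots$ are independent, each with success probability $q(RS_{j,n})$. All trials in the stated range fail with probability at most $e^{-8L}$. A union bound gives $4N^{-3}$.

The total is at most $5N^{-3}$, and Lemma 1 concludes the proof. □

Call a step *$\lambda$-low* if the rate at its starting point is at most $\lambda$. The next lemma limits how far one coordinate can advance while another stands still. It is the main tool for both Theorem 1 and its converse.

**Lemma 3** *Assume $\Omega$. Let $\lambda>0$, $R\in\mathcal R$ and $r_j(Y_{j,n+p})\ge R\lambda$. For each $i\ne j$, the rounds that end with coordinate $j$ at position $n$ contain altogether at most*

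$$
8pL\,e^{(R-1)S_{j,n}(p)}R^{-p}Z_{j,n}
$$

*$\lambda$-low steps of coordinate $i$.*

*Proof.* These rounds are consecutive. Let $m$ be the position from which coordinate $i$ makes its first $\lambda$-low step in them, and take $m'$ from Lemma 2(c).

Suppose that one of these rounds contains the step of coordinate $i$ from $m'$ to $m'+1$. That round ends with coordinate $i$ at a position $m'+a$, where $1\le a\le p$. Since rates are non-increasing, its last $a$ steps on coordinate $i$ gain at most

$$
\frac{\lambda S_{i,m'}(a)}N<\frac{R\lambda S_{j,n}(a)}N\le\int_{Y_{j,n}}^{Y_{j,n+a}}r_j .
$$

This contradicts (R2). The number of steps in question is therefore at most $m'-m\le8pL/q(RS_{j,n})$. Now apply (4) and Lemma 2(b). □

### 4.2 Proof of Theorem 1

Put $\rho=\theta/2$. Let $f_j$ equal $1$ on $(0,\pi_j)$ and $0$ elsewhere, with

$$
\pi_1=\frac12,\quad c_1=1,\qquad \pi_j=\frac1{2(d-1)},\quad c_j=\rho\quad(j\ge2).
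$$

For $x_j\le\pi_j$, write $y_j=\pi_j-x_j$. Then $V(x)=\sum_jy_j$ and $c^Tx=J_0-y_1-\rho\sum_{j\ge2}y_j$, where $J_0=\sum_jc_j\pi_j$. In particular $J^*_{\theta\epsilon}=J_0-\theta\epsilon$. On $\mathcal E_k(\epsilon,\theta\epsilon)$, the output must therefore satisfy

$$
\sum_jy_j\le\epsilon,\qquad y_1\ge\theta\epsilon-\rho\epsilon=\rho\epsilon.\tag{6}
$$

Let $h=2\epsilon/(d-1)$. Call a coordinate $j\ge2$ *obstructing* if at least $p$ of its points $Y_{j,n}$ lie in $(h,\pi_j)$ and

$$
\sum_{n:\,Y_{j,n}\le h}Z_{j,n}\le10Nh(70\Lambda)^p .
$$

Under $\mathbb Q$, the number of points in $(h,\pi_j)$ is Poisson with mean at least $0.3N/d\ge3Cp$. The first requirement thus has probability at least $0.9$ when $C$ is large. So does the second, by (5) and Markov's inequality.

The coordinates are independent. By Hoeffding's inequality, more than half of the coordinates $j\ge2$ are obstructing, except with probability $e^{-0.18(d-1)}$. Condition (2) implies $d\ge(C\Lambda)^{p+1}\ge C(1+L)$. By Lemma 1, the exceptional event has $\mathbb P^N$-probability at most $1/(2N)$.

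Assume that this exception does not occur, and that $\Omega$ holds with $\mathcal R=\{\rho\}$. We show that (6) is then impossible for every $k$.

If (6) holds, at least half of the coordinates $j\ge2$ finish with $y_j\le h$. Choose one that is also obstructing. Every round ends with this coordinate at a position $n$ such that $Y_{j,n}\le h$, and hence $r_j(Y_{j,n+p})=\rho$.

Every step of coordinate 1 is $1$-low. Apply Lemma 3 with $\lambda=1$ and $R=\rho<1$, and sum over $n$. Since $h\le4\epsilon/d$ and $pL\le3^p\Lambda$, the final position $n_1$ of coordinate 1 satisfies

$$
n_1\le80\,pL\,\rho^{-p}Nh(70\Lambda)^p
\le\frac{\rho\epsilon N}{d}\Big(\frac{320\Lambda}{\rho}\Big)^{p+1}
\le\frac{\rho\epsilon N}4 .
$$

The last inequality follows from (2) when $C\ge1280$. The hypotheses also give $\rho\epsilon N\ge C^2L/2$. Hence, by Lemma 2(a),

$$
Ny_1\le\tfrac32(n_1+1)+32L\le\tfrac38\rho\epsilon N+34L<\rho\epsilon N .
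$$

This contradicts (6). □

### 4.3 Proof of Theorem 2

Let $f_1=f_2$ equal $1$ on $(0,1/2)$ and $0$ elsewhere, and take

$$
c_1=1,\qquad c_2=\rho=1-\frac1{2\sqrt p}>0.6 .
$$

Define the *ideal recursion* as the infinite sequence of rounds obtained when the step into position $n$ gains $e_{1,n}$ on coordinate 1 and $\rho e_{2,n}$ on coordinate 2, for all $n\ge1$. Its law under $\mathbb Q$ depends only on $p$, and ties have probability zero. The following lemma, proved in Section 4.4, says that the inferior coordinate advances at a speed of order $p$ per round.

**Lemma 4** *Let $\tau(m)$ be the number of rounds of the ideal recursion that start with coordinate 2 at a position smaller than $m$. There is an absolute constant $C_0$ such that $\mathrm E[\tau(m)]\le C_0(1+m/p)$ for all $p\ge2$ and $m\ge0$.*

*Step 1: reduction to the ideal recursion.* Suppose that $\kappa\le1/6$ and that the event in Theorem 2 occurs. With $y_j=1/2-x_j$, we have

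$$
y_1+y_2\le\epsilon,\qquad y_1+\rho y_2\ge\epsilon-\kappa\epsilon/\sqrt p .
$$

Subtracting gives $y_2\le2\kappa\epsilon$. Then $y_1\ge\epsilon/2$, so $y_2\le4\kappa y_1$.

Moreover, each round gains at most $\epsilon\le1/10$. A window reaching $Y=3/8$ would gain at least $\rho(3/8-1/10)>1/10$. By (R1), every window present at the start of one of the $T$ rounds ends before $3/8$. The actual and ideal recursions therefore coincide in these rounds.

The event that all these ideal windows end before $3/8$ and that $y_2\le4\kappa y_1$ depends only on the points with $Y_{j,n}<3/8$. These correspond to a set of scenarios of probability $3/4$. By Lemma 1, the probability in Theorem 2 is at most

$$
6\,\mathbb Q\{Y_{2,n_2}\le4\kappa Y_{1,k}\},\tag{7}
$$

where $n_2$ is the position of coordinate 2 after $T$ ideal rounds.

*Step 2: coordinate 2 receives a fixed share of the steps.* We claim that there is $\alpha>0$, depending only on $\beta$, such that

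$$
\mathbb Q\{n_2<\lfloor\alpha k\rfloor\}\le\beta/12\qquad\text{for all }p\ge2\text{ and }k.\tag{8}
$$

By Lemma 4 and Markov's inequality, this probability is at most $C_0(1/T+\alpha)$. This proves (8) when $T\ge T_0:=24C_0/\beta$ and $\alpha\le1/T_0$.

For $T<T_0$ we use only the first round. The number $a_1$ of steps it gives to coordinate 2 maximizes $\sum_{l\le a}(\rho e_{2,l}-e_{1,p+1-l})$ over $0\le a\le p$. Rescale time by $p$ and space by $\sqrt p$. By Donsker's theorem, as $p\to\infty$ this walk converges to $\sqrt2\,\mathsf B(t)-t/2$ on $[0,1]$, where $\mathsf B$ is a standard Brownian motion.

The maximum of the limit is almost surely positive. The probability that it is attained in $[0,\alpha']$ therefore tends to zero with $\alpha'$. Attainment in $[0,\alpha']$ is a closed condition on the path, so there are $\alpha'>0$ and $p_0$ such that $\mathbb Q\{a_1\le\alpha'p\}\le\beta/12$ for all $p\ge p_0$.

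Take $\alpha=\min\{1,\alpha',1/p_0\}/T_0$. For $T<T_0$ and $p\ge p_0$, (8) follows from $n_2\ge a_1$. For $T<T_0$ and $p<p_0$, it holds because $\lfloor\alpha k\rfloor=0$.

*Step 3: conclusion.* Put $m=\lfloor\alpha k\rfloor$, so that $(m+1)/(k+1)\ge\alpha/2$. The variables $NY_{2,m}/(m+1)$ and $NY_{1,k}/(k+1)$ are averages of independent exponentials. Such averages and their reciprocals are bounded in probability, uniformly in the number of terms. Hence $\mathbb Q\{Y_{2,m}\le4\kappa Y_{1,k}\}\le\beta/12$ for some $\kappa\in(0,1/6]$ depending only on $\beta$. Together with (8), this bounds (7) by $\beta$. □

### 4.4 Proof of Lemma 4

Consider a round that starts with coordinate 2 at position $n$. Let $e'_l$ be the $l$-th entry from the end of the window of coordinate 1. The number of steps given to coordinate 2 maximizes

$$
\Psi(a)=\sum_{l=1}^a(\rho e_{2,n+l}-e'_l),\qquad0\le a\le p .
$$

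Condition on the whole sequence $(e_{2,l})$, and reveal the variables $e_{1,l}$ only as they enter the window. If coordinate 1 made $b$ steps in the preceding round, then $e'_1,\dots,e'_b$ are *fresh*: given everything revealed earlier, they are independent exponentials.

*Single positions.* If coordinate 2 did not move in the preceding round, then $e'_1$ and $e'_2$ are fresh, since $p\ge2$. Coordinate 2 moves if $\Psi(1)>0$ or $\Psi(2)>0$. With $v_l=\min\{e_{2,n+l},1\}$, the conditional probability of a move is at least

$$
\max\{v_1/4,\ (v_2/8)^2\}\ge(v_1v_2)^{2/3}/64 .
$$

The conditional expected number of rounds starting at $n$ is thus at most $H_n=1+64(v_1v_2)^{-2/3}$. Since $\frac23\cdot\frac43<1$, the norm $\|H_n\|_{4/3}$ is a finite absolute constant.

*Good blocks.* For an integer interval $I$, let $\omega(I)$ be the largest value of $|\sum_{l\in I'}(e_{2,l}-1)|$ over subintervals $I'\subseteq I$. A *block* is a set of positions $B=[b\ell,(b+1)\ell)$, where $b\ge0$ is an integer and $\ell\le p/4$ is a power of two. Put $I(B)=(b\ell,(b+3)\ell]$. Call $B$ *good* if $\omega(I(B))\le K\sqrt\ell$, and *bad* otherwise. The absolute constant $K$ is chosen below.

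Suppose that two successive rounds start with coordinate 2 in the same good block. In the first, coordinate 1 makes more than $p-\ell\ge2\ell$ steps. Thus $e'_1,\dots,e'_{2\ell}$ are fresh in the second. Since $2\ell(1-\rho)\le\sqrt\ell$, for every $a<\ell$ we have

$$
\Psi(2\ell)-\Psi(a)\ge\sum_{l=a+1}^{2\ell}(1-e'_l)-(K+1)\sqrt\ell .
$$

All these differences are positive on the intersection of the two independent events

$$
\sum_{l=\ell+1}^{2\ell}(1-e'_l)>(K+3)\sqrt\ell,\qquad
\max_{a<\ell}\Big|\sum_{l=a+1}^{\ell}(1-e'_l)\Big|\le2\sqrt\ell .
$$

On this intersection coordinate 2 makes at least $\ell$ steps, and so leaves the block.

The second event has probability at least $3/4$ by Kolmogorov's inequality. Apply the central limit theorem to the first. We obtain $\gamma>0$ and a power of two $\ell_0\ge16$, depending only on $K$, such that the intersection has probability at least $\gamma$ whenever $\ell\ge\ell_0$. The conditional expected number of rounds starting in such a good block is at most $1+1/\gamma$.

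*Chains of bad blocks.* Let $B_0\supset\dots\supset B_{h-1}$ be blocks whose lengths $\ell_t\ge16$ halve at each stage. We show that, for a suitable $K$,

$$
\mathbb Q\{B_0,\dots,B_{h-1}\text{ are all bad}\}\le2^{-8h}.\tag{9}
$$

The intervals $I_t=I(B_t)$ are nested. Put $I_h=\emptyset$. Each $I_t\setminus I_{t+1}$ consists of at most two intervals. Let $U_t$ be the sum of their values of $\omega$, divided by $\sqrt{\ell_t}$. The variables $U_t$ are independent.

Each of these intervals $I$ has length at most $3\ell_t$, and $\omega(I)$ is at most twice the largest absolute centered partial sum on $I$. Also, the moment generating function of a centered exponential is at most $e^{s^2}$ for $|s|\le1/2$. Doob's $L^2$ inequality then gives $\mathrm E[e^{\omega(I)/\sqrt{\ell_t}}]\le8e^{12}$, and hence $\mathrm E[e^{U_t}]\le64e^{24}$.

By subadditivity, $\omega(I_t)\le\sum_{s\ge t}\sqrt{\ell_s}\,U_s$. Summing a geometric series yields $\sum_t\omega(I_t)/\sqrt{\ell_t}\le4\sum_tU_t$. By Markov's inequality, the probability in (9) is at most $(64e^{24-K/4})^h$. We may therefore take $K=140$.

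*Summation.* If $p<4\ell_0$, then $\mathrm E[\tau(m)]\le m\,\mathrm E[H_0]$, which has the required form. Otherwise, let $\ell_*=2^{h_0}\ell_0$ be the largest power of two not exceeding $p/4$.

Start from a block of length $\ell_*$ and repeatedly split every bad block into halves. Split bad blocks of length $\ell_0$ into single positions. A block at depth $h$ is reached only if its $h$ ancestors are bad. By (9), and by Hölder's inequality for the single positions, the expected number of rounds starting in the initial block is at most

$$
\Big(1+\frac1\gamma\Big)\sum_{h\ge0}2^h2^{-8h}+2^{h_0}\ell_0\,\|H_0\|_{4/3}\,2^{-2h_0}.
$$

This is bounded by an absolute constant. Since $\ell_*>p/8$, the positions below $m$ are covered by at most $1+8m/p$ initial blocks. □

## 5 Optimality results

We now show that the exponent in Theorem 1 cannot be improved within $\mathcal S_d$, and that groups much larger than $\ln N$ use almost the whole budget.

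**Theorem 3** *There is an absolute constant $C$ with the following property. Consider a problem in $\mathcal S_d$, let $\beta\in(0,1)$, and let $k$ be a multiple of $p$ with $Cdp\ln N\le k<N$. With probability at least $1-\beta-1/N$, the following statements hold simultaneously.*

*(i) $V(x_{p,k})\le(1+p^{-1/2})\,k/N$.*

*(ii) $c^Tx_{p,k}\le J^*_{\theta k/N}$, where $\theta=\dfrac{(\beta/d)^{1/(p+1)}}{C(p+\ln N)}$.*

*(iii) If also $k\ge dp^3$ and $\eta:=56\sqrt{(\ln N)/p}<1$, then $c^Tx_{p,k}\le J^*_{(1-\eta)k/N}$.*

**Proof:** Put $R_0=1/(64\theta)\ge1$ and $\mathcal R=\{R_0,2R_0,4R_0,\dots\}\cap[1,N^7]$. We work on the event $\Omega$ of Lemma 2. Let $n_j$ be the final positions and $y_j=Y_{j,n_j}$.

**Point (i).** Lemma 2(a) and the Cauchy–Schwarz inequality give

$$
NV(x_{p,k})\le N\sum_jy_j\le k+d+7\sqrt{(k+d)dL}+7dL .
$$

The claim follows from $dL\le k/(Cp)$.

**Point (ii).** The program $\mathrm{CCP}_{\theta k/N}$ has a solution, because its feasible set is closed and nonempty and its cost is coercive on $\mathcal X$. Write the solution as $x_j^\circ=u_j(y_j^\circ)$, where $0\le y_j^\circ\le\pi_j$ and $\sum_jy_j^\circ\le\theta k/N$. By (3),

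$$
c^Tx_{p,k}-J^*_{\theta k/N}=D-G,\qquad
D=\sum_{j:\,y_j<y_j^\circ}\int_{y_j}^{y_j^\circ}r_j,\qquad
G=\sum_{j:\,y_j>y_j^\circ}\int_{y_j^\circ}^{y_j}r_j .
$$

We must show that $D\le G$. Define

$$
W_j=\sum_{n:\,Y_{j,n+p}<y_j^\circ}Z_{j,n}.
$$

These variables depend only on the scenarios in a set of probability at most $\theta\le3/4$. By (5), Markov's inequality and Lemma 1, with probability at least $1-\beta$,

$$
\sum_jW_j\le6\,\theta k\,(70\Lambda)^p/\beta.\tag{10}
$$

We assume (10). The rest of the argument is deterministic.

*Step 1: many steps are low and belong to rounds of small gain.* Call a step of coordinate $j$ *inner* if it starts before $y_j^\circ$, and *outer* otherwise. By Lemma 2(a), the number of inner steps is at most

$$
\sum_j(2Ny_j^\circ+64L)\le2\theta k+64dL\le T/8 .
$$

The outer steps made by the algorithm have total gain at most $G$. In particular $G>0$. Set $\lambda=16GN/k$.

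Let $h_j$ be the number of outer steps made on coordinate $j$ that are not $\lambda$-low. They are consecutive, and all but the last lie where $r_j>\lambda$. Lemma 2(a) gives

$$
G\ge\frac\lambda N\sum_j\Big(\frac{h_j-1}2-32L\Big),
\qquad\text{so}\qquad
\sum_jh_j\le\frac k8+65dL\le\frac k4 .
$$

Call a round *weak* if it has no inner step and gains at most $4G/T=\lambda p/(4N)$. There are at least $T-T/8-T/4=5T/8$ weak rounds. Together they contain at least $5k/8-k/4\ge k/4$ steps that are $\lambda$-low.

*Step 2: splitting $D$.* Let $y_j<y_j^\circ$. Coordinate $j$ makes only inner steps, so it stands still in every weak round. By (R1), its window in such a round gains at most $4G/T$.

Let $\bar n$ be its position in the last weak round. Put $\bar r_j=r_j(Y_{j,\bar n+p})$ if $Y_{j,\bar n+p}<y_j^\circ$, and $\bar r_j=0$ otherwise. Then

$$
\int_{y_j}^{y_j^\circ}r_j\le\frac{4G}T+\bar r_jy_j^\circ .
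$$

The first terms add up to at most $4dG/T\le G/4$. The second terms with $\bar r_j<R_0\lambda$ add up to at most $R_0\lambda\theta k/N=G/4$.

*Step 3: coordinates left behind at a high rate.* For each remaining $j$, choose $R_j\in\{R_0,2R_0,4R_0,\dots\}$ with $R_j\lambda\le\bar r_j<2R_j\lambda$.

If coordinate $j$ is at position $n$ in a weak round, then $n\le\bar n$, so $r_j(Y_{j,n+p})\ge R_j\lambda$. The bound on the gain of its window gives $R_jS_{j,n}(p)\le p/4$. Regularity now implies $R_j\le N^7$, so $R_j\in\mathcal R$.

Apply Lemma 3, and sum over these positions $n$ and over $i\ne j$. This counts all the low steps found in Step 1. Therefore

$$
\frac k4\le8dpL\,e^{p/4}R_j^{-p}W_j,
\qquad\text{and so}\qquad
R_j\le R_0^{1-p}R_j^p\le(64\theta)^{p-1}\,\frac{32dpL\,e^{p/4}W_j}k .
$$

Also $\bar r_jy_j^\circ\le2R_j\lambda\theta k/N=32\theta GR_j$. By (10) and $pL\le3^p\Lambda$, the remaining terms add up to at most

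$$
G\,\frac d\beta\,(C_1\Lambda\theta)^{p+1}=G\Big(\frac{C_1}{Cp}\Big)^{p+1}\le\frac G2,
$$

where $C_1$ is an absolute constant and $C\ge2C_1$. Together with Step 2, this gives $D\le G$.

**Point (iii).** Put $\xi=\eta/4$. Since $p\ge L$, Lemma 2(a) shows that a sum of $a\le p$ consecutive exponentials in its range is at least $a-\xi p$.

Let $T_1=T-d(p+1)\ge0$, and let $m_j$ be the positions after round $T_1$. Define

$$
\bar y_j=Y_{j,m_j+p},\qquad\bar J=\sum_jc_ju_j(\bar y_j).
$$

After round $T_1$, at most $dp$ steps start before the respective points $\bar y_j$. At least $d$ of the remaining rounds therefore contain no such step. By (R1), each of these rounds gains at least $\int_{y_j}^{\bar y_j}r_j$ for every $j$ with $y_j<\bar y_j$. Their total gain covers all these deficits, and so

$$
c^Tx_{p,k}\le\bar J.\tag{11}
$$

Now let $\lambda=\max_jr_j(\bar y_j)$, attained at $j_*$. Put $z_j=\sup\{y\in(0,\bar y_j]:r_j(y)\ge\lambda\}$, with $z_j=0$ if the set is empty. Then $r_j\ge\lambda$ before $z_j$, $r_j\le\lambda$ after $z_j$, and $z_{j_*}=\bar y_{j_*}$. By (3), $c_ju_j(y)\ge c_ju_j(z_j)-\lambda(y-z_j)$ for all $y\ge0$. Consequently, for every $\epsilon'>0$,

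$$
J^*_{\epsilon'}-\bar J\ \ge\ \sum_j\int_{z_j}^{\bar y_j}r_j+\lambda\sum_jz_j-\lambda\epsilon'.\tag{12}
$$

Among the steps of the first $T_1$ rounds, let $k_-$ start before the respective $z_j$, and let $k_+=pT_1-k_-$ count the others. Splitting the corresponding sums of exponentials into stretches of length at most $p$ gives

$$
N\sum_jz_j\ge k_--\xi k-\xi dp\ge k_--2\xi k .
$$

Suppose that one of these rounds contains $a$ of the steps counted by $k_+$. None is on coordinate $j_*$, and the $a$ steps of $j_*$ that follow this round end no later than $\bar y_{j_*}$. By (R2), the former steps gain at least $\lambda(a-\xi p)/N$. Summing over the rounds,

$$
\sum_j\int_{z_j}^{\bar y_j}r_j\ge\frac\lambda N(k_+-\xi k).
$$

Finally, $k\ge dp^3$ gives $pT_1\ge k-2k/p\ge(1-\xi)k$. The right-hand side of (12) is therefore nonnegative for $\epsilon'=(1-4\xi)k/N$. Together with (11), this proves (iii). □

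### 5.1 The critical group size

Given $\epsilon,N,d,p$, let $\Theta$ be the supremum of those $\theta\in(0,1]$ for which some $k$ gives $\mathbb P^N\{\mathcal E_k(\epsilon,\theta\epsilon)\}\ge1/2$ on every problem in $\mathcal S_d$. This is the guaranteed fraction of Section 1.1.

**Corollary 1** *There is an absolute constant $C$ such that, if $d\ge2$, $0<\epsilon\le1/10$ and $\epsilon N\ge Cdp(p^2+\ln N)$, then*

$$
\max\Big\{\frac{d^{-1/(p+1)}}{C\ln N},\ \ 1-C\sqrt{\frac{\ln N}p}\Big\}
\ \le\ \Theta\ \le\ C\Big(1+\frac{\ln N}p\Big)d^{-1/(p+1)} .
$$

*Proof.* The upper bound follows from Theorem 1.

For the lower bounds, let $k$ be the largest multiple of $p$ with $(1+p^{-1/2})k\le\epsilon N$. Then $k\ge\max\{1/4,\,1-2p^{-1/2}\}\,\epsilon N$. Apply Theorem 3 with $\beta=1/4$. Point (i) gives feasibility, and point (iii) gives the second term of the maximum whenever that term is positive. The first term follows from (ii) if $p\le112^2\ln N$. Otherwise it follows from (iii), because then $\eta\le1/2$. □

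For example, fix $\epsilon\le1/10$ and $1<a\le b$, and let $d\to\infty$ with $d^a\le N\le d^b$ and $p^3=o(d^{a-1})$. Corollary 1 then gives the following regimes.

| Group size | Guaranteed fraction $\Theta$ |
|---|---|
| $p$ fixed | $d^{-1/(p+1)+o(1)}$ |
| $p/\ln d\to0$ | tends to $0$ |
| $p/\ln d\to\infty$ | tends to $1$ |

Two quantitative questions remain open. We do not know whether the factor $1+(\ln N)/p$ can be removed from Theorem 1 for all $p$. As it stands, that theorem becomes vacuous as $N\to\infty$ with $d$ and $p$ fixed, a regime covered only by Theorem 2. In high dimension we also leave a factor $\sqrt{\ln N}$ between the margin forced by Theorem 2 and the margin guaranteed by Theorem 3(iii).
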